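\documentclass{report}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}

\newcommand{\shap}{\phi_{\mathrm{SHAP}}}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\set}[1]{\{#1\}}

\title{A short proof of the uniqueness of Shapley explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley values are widely used to divide the prediction of a model among its features. The usual justification is axiomatic. Van Batenburg made it precise: no other explanation satisfies local accuracy, missingness, restricted symmetry and restricted consistency. His proof reduces this statement to a theorem of Young on cooperative games.

We prove the same theorem directly from the definitions. Replacing a set function $v(S)$ by $v(S)-v(S\setminus\set i)$ keeps the contributions of feature $i$ and makes that feature necessary. A counterexample with as many necessary features as possible then gives a contradiction in a few lines. The argument uses no basis of games and proves Young's theorem as well.

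We also give a short proof, without matrices, that the Shapley values solve the KernelSHAP regression problem.
\end{abstract}

\chapter{Introduction}

When a model makes a decision about a person, that person may reasonably ask which of their data led to it. An explanation answers with one number per feature. There are many ways to produce such numbers, so it is helpful to have a short list of requirements that leaves only one.

Lundberg and Lee \cite{LL} proposed such a list for their SHAP-explanation, which is based on the Shapley value \cite{Shapley}. Van Batenburg \cite{vB} showed that a symmetry requirement cannot be left out, and proved a corrected characterisation. This is his main theorem and our Theorem~\ref{thm:main}. He also gave a full proof that the same explanation solves a weighted regression problem.

His proof of the characterisation builds a correspondence between models and cooperative games, transfers the axioms along it, and shows that two notions of symmetry agree. Uniqueness itself is then quoted from Young \cite{Young}. A reader who wants the whole argument must therefore add a proof of Young's theorem, such as the original one or that of Pint\'er \cite{Pinter}.

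\paragraph{Main contributions:} We replace both the reduction and the proof of Young's theorem by one short argument, in which the only construction is a subtraction. Chapter~\ref{ch:def} gives the definitions and the theorem. Chapter~\ref{ch:disc} describes the earlier proofs and what we take from them. Chapter~\ref{ch:proof} contains the complete proof, which relies on no cited result. Chapter~\ref{ch:reg} treats the regression problem.

\chapter{Explanations and their properties}
\label{ch:def}

The setting and the properties in this chapter are those of \cite{vB}.

\section{Models and explanations}

Let $\X\subseteq\R^k$ and write $[d]=\set{1,\dots,d}$. A \emph{model} is any function $f:\X\to\R$. An \emph{explanation} $\phi$ assigns a vector $\phi(f,x)\in\R^d$ to each model $f$ and each point $x\in\X$.

Each $x\in\X$ comes with a fixed injective map $h_x:\set{0,1}^d\to\X$ and a vector $x'\in\set{0,1}^d$ such that $h_x(x')=x$. We write
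\[
N=\mathcal A(x')=\set{i\in[d]:x'_i=1},\qquad n=|N|,
\]
for the set of \emph{active indices} and its size. Both depend on $x$.

\begin{definition}[Simplified model]
For $S\subseteq[d]$ with indicator vector $1_S$, put $f_x(S)=f(h_x(1_S))$. In particular, $f_x(N)=f(x)$.
\end{definition}

For any set function $v$, the contribution of index $i$ to the set $S$ is
\[
\Delta_i v(S)=v(S)-v(S\setminus\set i).
\]
It is zero when $i\notin S$.

\begin{definition}[Shapley values]
For $i\in[d]$, put
\begin{equation}\label{eq:shap}
\shap(f_x)_i=\sum_{\substack{S\subseteq N\\ i\in S}}w(|S|)\,\Delta_i f_x(S),
\qquad\text{where } w(s)=\frac{(s-1)!\,(n-s)!}{n!}.
\end{equation}
\end{definition}

\section{Properties}

Each property is required for all models $f,g$ and all $x\in\X$.

\begin{property}[Local accuracy]
$f_x(\emptyset)+\sum_{i=1}^d\phi_i(f,x)=f(x)$.
\end{property}

\begin{property}[Missingness]
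If $i\notin N$, then $\phi_i(f,x)=0$.
\end{property}

\begin{property}[Restricted symmetry]
If $i,j\in N$ and $f_x(S\cup\set i)=f_x(S\cup\set j)$ for all $S\subseteq N\setminus\set{i,j}$, then $\phi_i(f,x)=\phi_j(f,x)$.
\end{property}

\begin{property}[Restricted consistency]
If $i\in[d]$ and $\Delta_i g_x(S)\ge\Delta_i f_x(S)$ for all $S\subseteq N$, then $\phi_i(g,x)\ge\phi_i(f,x)$.
\end{property}

\begin{theorem}[van Batenburg \cite{vB}, after Young \cite{Young}]
\label{thm:main}
Exactly one explanation satisfies local accuracy, missingness, restricted symmetry and restricted consistency, namely $\phi(f,x)=\shap(f_x)$.
\end{theorem}

\chapter{Discussion on earlier proofs}
\label{ch:disc}

The earlier uniqueness proofs concern cooperative games, that is, functions $v$ on the subsets of $N$ with $v(\emptyset)=0$. They follow a plan due to Young, and so do we. One singles out a set of interchangeable players. Every other player is dealt with by passing to an easier game in which that player has the same contributions. The interchangeable players must then share the remainder equally. The work lies in building the easier game and in saying why it is easier.

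\section{Young and Neyman}

Young \cite{Young} expands the game as $v=\sum_{T\ne\emptyset}c_Tu_T$, where $u_T(S)$ is $1$ if $T\subseteq S$ and $0$ otherwise. This needs Shapley's lemma that these unanimity games span all games. The induction is on the number of nonzero terms, which can reach $2^n-1$. The easier game for player $i$ is obtained by deleting the terms with $i\notin T$.

Neyman \cite{Neyman} showed that the axioms need only hold on the additive group generated by the subgames $S\mapsto v(S\cap T)$ of one game. His induction, as we recall it, also counts coalitions: it subtracts subgames to clear one minimal coalition of nonzero value at a time.

\section{Pint\'er}

Pint\'er \cite{Pinter} uses no expansion. He enlarges an arbitrary set of interchangeable players, one player at a time. For this he first describes the games in which a given set of players is interchangeable. He then defines the new game by summing contributions along a chain of coalitions, and checks that the choice of chain does not matter (Lemma~3.7, Corollary~3.8 and Proposition~3.6 of the arXiv version).

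\section{What is different here}

We count \emph{necessary} players, those without whom every coalition has value zero. The easier game is $\Delta_i v$. This is the game that Young reaches through his expansion, and it is also $v$ minus one of Neyman's subgames. Our observation is that, directly from its formula, it has $i$ as a necessary player and keeps all the necessary players of $v$. We can thus enlarge a set of players, as Pint\'er does, without his construction. No expansion and no family of coalitions has to be tracked.

We are not aware of an earlier proof along these lines. Necessary players are themselves a standard notion. B\'eal and Navarro \cite{BN} showed that they can replace interchangeable players in many characterisations, and we claim no novelty for the fact that only this case of symmetry is needed.

\chapter{Axiomatic characterisation}
\label{ch:proof}

None of the four properties compares different points of $\X$, so we fix $x\in\X$ throughout this chapter.

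\section{Necessary indices}

\begin{definition}[Necessary index]
An index $i\in N$ is \emph{necessary} for a model $f$ if $f_x(S)=0$ for all $S\subseteq N\setminus\set i$. We write $K(f)$ for the set of these indices.
\end{definition}

Any active index can be made necessary without changing its contributions.

\begin{lemma}\label{lem:step}
For every model $f$ and every $i\in N$, there is a model $g$ with
\[
K(g)\supseteq K(f)\cup\set i\qquad\text{and}\qquad\Delta_i g_x=\Delta_i f_x.
\]
\end{lemma}

\begin{proof}
The points $h_x(1_S)$ are distinct, so we can choose a model $g$ with
\[
g_x(S)=f_x(S)-f_x(S\setminus\set i)\qquad\text{for all }S\subseteq[d].
\]
If $S$ omits $i$, the two terms cancel. If $S\subseteq N$ omits an index of $K(f)$, both terms are zero. This proves the inclusion. Since $g_x(S\setminus\set i)=0$, we also have $\Delta_i g_x=g_x=\Delta_i f_x$.
\end{proof}

\section{Existence and uniqueness}

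\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Existence.} This half is the classical verification, with Shapley's random order \cite{Shapley}.
\begin{itemize}
\item \emph{Missingness:} For $i\notin N$, the sum \eqref{eq:shap} is empty.

\item \emph{Local accuracy:} Order $N$ uniformly at random, and let $P_i$ consist of $i$ and the indices before it. For $i\in S\subseteq N$, exactly $(|S|-1)!\,(n-|S|)!$ orders give $P_i=S$. Hence $\shap(f_x)_i$ is the expectation of $\Delta_i f_x(P_i)$. In every order, $\sum_{i\in N}\Delta_i f_x(P_i)$ telescopes to $f_x(N)-f_x(\emptyset)=f(x)-f_x(\emptyset)$.

\item \emph{Restricted symmetry:} The hypothesis says that exchanging $i$ and $j$ leaves $f_x$ unchanged on subsets of $N$. This exchange turns the sum \eqref{eq:shap} for $i$ into the sum for $j$.

\item \emph{Restricted consistency:} The weights in \eqref{eq:shap} are positive.
\end{itemize}

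\textbf{Uniqueness.} Let $\phi$ and $\psi$ both have the four properties, and put $\delta(f)=\phi(f,x)-\psi(f,x)$. Suppose that $\delta(f)\ne0$ for some model $f$. Among such models, choose $f$ with $|K(f)|$ as large as possible.

Let $i\in N\setminus K(f)$ and take $g$ from Lemma~\ref{lem:step}. It has more necessary indices than $f$, so $\delta(g)=0$. Since $\Delta_i g_x=\Delta_i f_x$, restricted consistency in both directions gives $\delta_i(f)=\delta_i(g)=0$. Together with missingness, this shows that $\delta(f)$ vanishes outside $K(f)$.

Let $i,j\in K(f)$ be distinct. For $S\subseteq N\setminus\set{i,j}$ we have $f_x(S\cup\set i)=0=f_x(S\cup\set j)$, because each of these sets omits a necessary index. By restricted symmetry, $\delta(f)$ is constant on $K(f)$.

By local accuracy, the entries of $\delta(f)$ sum to zero. Hence $\delta(f)=0$, a contradiction.
\end{proof}

\paragraph{Example:} Let $N=\set{1,2}$, and list values in the order $\emptyset,\set1,\set2,\set{1,2}$. Two uses of the lemma give
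\[
(0,1,2,7)\ \xrightarrow{\ \Delta_1\ }\ (0,1,0,5)\ \xrightarrow{\ \Delta_2\ }\ (0,0,0,4).
\]
On the right both indices are necessary, so each receives $2$. In the middle, index $2$ still receives $2$, which leaves $3$ for index $1$. On the left, index $1$ still receives $3$, which leaves $4$ for index $2$.

\paragraph{Remark:} If $v$ is a cooperative game, then so is $\Delta_i v$. Reading $v$ for $f_x$, the same proof gives Young's theorem that the Shapley value is the only efficient, symmetric and strongly monotonic allocation procedure. Young's symmetry is invariance under permutations, and its case of transpositions implies the symmetry used above.

\chapter{The Shapley values as a regression solution}
\label{ch:reg}

For completeness we also prove the second theorem of \cite{vB}. Fix $f$ and $x$, and write $\theta(S)=\sum_{i\in S}\theta_i$ for $\theta\in\R^d$.

\section{The minimization problem}

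KernelSHAP fits $\theta_0+\theta(S)$ to $f_x(S)$, for $S\subseteq N$, by least squares with weights $\pi(|S|)$, where
\[
\pi(s)=\frac{n-1}{\binom ns\,s\,(n-s)}\qquad(0<s<n).
\]
The sets $\emptyset$ and $N$ have infinite weight. As in \cite{vB}, this means that the fit must be exact there:
\begin{equation}\label{eq:constraint}
\theta_0=f_x(\emptyset),\qquad\theta_0+\theta(N)=f_x(N).
\end{equation}

\begin{theorem}[\cite{CGKR,LL,vB}]
\label{thm:reg}
A pair $(\theta_0,\theta)$ minimizes
\[
L(\theta_0,\theta)=\sum_{\emptyset\ne S\subsetneq N}\pi(|S|)\,\bigl[f_x(S)-\theta_0-\theta(S)\bigr]^2
\]
subject to \eqref{eq:constraint} if and only if $\theta_0=f_x(\emptyset)$ and $\theta_i=\shap(f_x)_i$ for all $i\in N$. In particular, a minimizer for which $\theta$ vanishes outside $N$ has $\theta=\shap(f_x)$.
\end{theorem}

\begin{proof}
Put $p=\shap(f_x)$. By local accuracy, $(f_x(\emptyset),p)$ satisfies \eqref{eq:constraint}. For $n\le1$ the constraints already determine $\theta$ on $N$, so let $n\ge2$.

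The residual $r(S)=f_x(S)-f_x(\emptyset)-p(S)$ vanishes at $\emptyset$ and at $N$. For $i\in S$ it satisfies $\Delta_i r(S)=\Delta_i f_x(S)-p_i$. The weights in \eqref{eq:shap} are the probabilities of the events $P_i=S$, so they sum to $1$. Therefore
\[
\sum_{\substack{S\subseteq N\\ i\in S}}w(|S|)\,\bigl[r(S)-r(S\setminus\set i)\bigr]=0\qquad\text{for all }i\in N.
\]
Let $(\theta_0,\theta)$ satisfy \eqref{eq:constraint} and put $u=\theta-p$, so that $u(N)=0$. Multiply the last equation by $u_i$ and sum over $i\in N$. For a set $S$ of size $0<s<n$, the coefficient of $r(S)$ is
\[
w(s)\,u(S)-w(s+1)\,u(N\setminus S)=\bigl[w(s)+w(s+1)\bigr]u(S),
\]
and
\[
w(s)+w(s+1)=\frac{(s-1)!\,(n-s-1)!}{(n-1)!}=\frac{n}{n-1}\,\pi(s).
\]
Thus $\sum_{\emptyset\ne S\subsetneq N}\pi(|S|)\,u(S)\,r(S)=0$. Expanding the squares $[r(S)-u(S)]^2$ now gives
\[
L(\theta_0,\theta)=L(\theta_0,p)+\sum_{\emptyset\ne S\subsetneq N}\pi(|S|)\,u(S)^2.
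\]
The last sum has positive weights and includes all singletons in $N$. It is therefore nonnegative, and zero exactly when $u$ vanishes on $N$.
\end{proof}

\section{Discussion on earlier proofs}

For games, Theorem~\ref{thm:reg} is due to Charnes, Golany, Keane and Rousseau \cite{CGKR}. The proof in \cite{vB} inverts the matrix of the normal equations and evaluates the solution case by case. Above we only check that the known answer has an orthogonal residual. That is the standard least squares argument, and related conditions on weighted residuals appear in \cite{RVZ,Kobayashi}. We claim no new idea in this chapter.

\chapter{Conclusion}

\section{Summary}

We proved the characterisation of Shapley explanations under exactly the hypotheses of \cite{vB}. Uniqueness follows from two facts: necessary indices are interchangeable, and one subtraction makes a further index necessary while keeping its contributions. This removes the translation into games, the comparison of symmetry axioms, the appeal to Young's theorem and the expansion used to prove it. The regression theorem follows separately from an identity between two consecutive Shapley weights.

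\end{document}
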